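\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\qed{\hfill\vrule height5pt width5pt depth0pt}
\def\one #1{1_{\{#1\}}}
\def\ord{\mathop{\rm ord}}
\newcommand{\proof}{\noindent {\bf Proof:\ }}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{A sharp occupation inequality for L\'evy-type processes with symmetric inputs, and an application to storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study processes in which $K\ge2$ L\'evy inputs are run at arbitrary bounded predictable rates. Suppose that the inputs are symmetric and that the initial law has a density in $L^{K/(K-1)}$. We show that the discounted occupation measure, weighted by the geometric mean of the rates, has a density in the same space. The bound depends neither on the dimension nor on the inputs, and its constant and exponent are optimal. Versions hold when one input is arbitrary, and for two real inputs with no negative jumps and nonpositive means. The main proof is a dimension count for rational functions. In each of these cases, if the rates are bounded away from zero and the L\'evy measures have an absolutely continuous part of infinite mass, then a.s.\ all limit points of the time averages of the one-dimensional reflected process are absolutely continuous on $(0,\infty)$.
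\end{abstract}

\section{Introduction}

Kella and Boxma \cite{kb2013} extended the martingale of \cite{kw1992} to storage processes with L\'evy-type input, that is, input of the form $\int I(s-)^TdX(s)$ with $X$ a L\'evy process and $I$ bounded and adapted. When $I$ takes $K$ values, their martingale gives one linear relation between the transforms of $K$ occupation measures, one for each value. For $K=1$ this is the Pollaczek--Khinchine formula. Under Markov modulation further relations are supplied by \cite{ak2000}, and for on/off systems the relation can be read as a decomposition \cite{bk2014}. For a general adapted rule one has a single equation in $K$ unknowns, and it is not clear what it determines. It is not even clear whether the content has a density in the long run. The usual tools are local time, when there is a Brownian part, and level crossings, when the paths have finite variation. Neither applies to pure jump input of infinite variation.

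For diffusions such questions are answered by the estimates of Aleksandrov and Krylov (Chapter~2 of \cite{krylov}), which have analogues for walks with bounded steps \cite{kt1990}. For jump processes, Guillen and Schwab \cite{gs2012} and Kitano \cite{kitano} obtained estimates of this kind for kernels of the special form $y^TA(x)y/|y|^{d+\sigma+2}$. See also \cite{kinetic} for kinetic processes with stable noise. On the other hand, Jiang and Xu \cite{jx2026} showed that every $L^p$ estimate can fail for symmetric kernels that are merely comparable to a stable one (see also \cite{abp}). Some structure is therefore needed. The only structure we use is that the process is built from finitely many inputs, subject to a symmetry or sign condition.

Our first aim is the following inequality. Let $Z$ be a process in $\mathbb{R}^d$ in which $K$ symmetric L\'evy inputs run at bounded predictable rates $a_k\ge0$, and let $Z(0)$ have density $\mu$. Then for all Borel $f\ge0$,
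\begin{equation}\label{intro}
E\int_0^\infty e^{-\int_0^t\sum_ka_k(s)ds}\Big(\prod_{k=1}^Ka_k(t)\Big)^{1/K}f(Z(t))\,dt\le\frac1K\,\|\mu\|_{K/(K-1)}\|f\|_K .
\end{equation}
This has the form of Krylov's estimate, with the number of inputs in place of the dimension. No scaling, moment or ellipticity condition is imposed. The L\'evy measures may be atomic, mutually singular or of different orders. The constant is optimal for every choice of inputs, and no bound uniform in the inputs holds for $\|f\|_p$ with $p<K$, even on the line. One input may be arbitrary if $f$ is measured in $L^p$ with $p>K$. The inequality also holds for two real inputs with no negative jumps and nonpositive means. We have not been able to decide whether it holds for three or more such inputs.

Our second aim is to return to the storage process. Assume, in any of these cases, that the rates are bounded away from zero and that the L\'evy measures have an absolutely continuous part of infinite mass. We show that every long run distribution of the content then has a density on $(0,\infty)$, with no Markov or stationarity assumption on the rates.

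Behind (\ref{intro}) is an inequality for products of reversible Markov chains. Its stationary form contains the Loomis--Whitney inequality \cite{lw1949}, and is an analogue for jump processes of Serre's compensated integrability \cite{serre}. The proof is elementary, but its ideas come from geometry. Demailly's holomorphic Morse inequality \cite{demailly} bounds the dimension of a space of sections by an integral of a product of curvatures. Graph Laplacians govern the degrees of sections on degenerating curves \cite{baker}. Sections can be assigned to points by maximizing a determinant, as in the theory of Fekete points \cite{bbw,be2021}. Weighted dimension counts also appear in the joints problem \cite{yz2023}. The case of two inputs is much simpler, and uses an acute angle argument of the kind applied to two elliptic operators in \cite{be1979}.

Section~\ref{sec:chains} treats Markov chains. In Section~\ref{sec:levy} we pass to L\'evy-type processes, prove (\ref{intro}) and its variants (Theorem~\ref{main}) and show that it is sharp. Section~\ref{sec:storage} is about the reflected process and uses nothing from the earlier sections except the setting and statement of Theorem~\ref{main}.

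\section{A product inequality for Markov chains}\label{sec:chains}

Throughout, $K\ge2$, $x^+=\max(x,0)$ and $1/p+1/r=1$. We fix $q_1,\ldots,q_K>0$ and put $\bar q=(q_1\cdots q_K)^{1/K}$.

We start with a counting lemma. Let $G_1,\ldots,G_J$ be finite graphs, with multiple edges allowed and no loops, having $M$ edges altogether. Let $V_k$ be the vertex set of $G_k$ and $V=V_1\times\cdots\times V_J$. If $x\in V$ and $e$ is an edge of $G_k$ at $x_k$, then $x^e$ is obtained from $x$ by moving $x_k$ to the other end of $e$. Summing over these edges, we put
\[
\Delta_kv(x)=\sum_e\big(v(x^e)-v(x)\big).
\]

\begin{Lemma}\label{count}
Let $\mathcal V$ be a finite family of integer valued functions on $V$. Let $h_1,\ldots,h_J$ be nonnegative integer valued functions on $V$ such that, for every $v\in\mathcal V$ and every $k$,
\begin{equation}\label{mono}
y_k=x_k\ \mbox{ and }\ v(y)\le v(x)\quad\Longrightarrow\quad h_k(y)\le h_k(x).
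\end{equation}
Then there are numbers $\mathcal E(v)$ and functions $n_v\ge0$ on $V$ such that, for $v,v'\in\mathcal V$,
\begin{align}
\sum_xn_v(x)&=\sum_x\prod_kh_k(x),\label{mass}\\
n_v(x)&\le\prod_k\Big(\big(h_k(x)-\Delta_kv(x)\big)^++M\Big),\label{local}\\
\sum_xn_v(x)\big(v'(x)-v(x)\big)&\le\mathcal E(v')-\mathcal E(v).\label{convex}
\end{align}
\end{Lemma}

\proof
We construct a vector space whose dimension is the right side of (\ref{mass}), and distribute a basis among the points of $V$. We may assume that this number, $D$, is positive.

Let $\mathbb F=\mathbb Q((t))$ be the field of formal Laurent series. Write $\ord$ for the lowest power of $t$ in a series, with $\ord0=\infty$. Fix an integer $P$ larger than all $h_k(x)$ and all $|v(x)-v(y)|$, $v\in\mathcal V$.

\smallskip
{\em Step 1: one graph.} Assign distinct rational numbers $\zeta_e$ to the edges. For a vertex $a$ of $G_k$, let $R_a$ be the $\mathbb Q$-space of rational functions of $z$ with basis
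\[
z^j\quad(0\le j<P),\qquad (z-\zeta_e)^{-j}\quad(e\mbox{ an edge at }a,\ 1\le j\le P).
\]
Let $[\rho]_{e,j}$ be the coefficient of $(z-\zeta_e)^j$ in the Laurent expansion of $\rho$ at $\zeta_e$. Consider families $(s_a)_{a\in V_k}$, with $s_a\in\mathbb F\otimes R_a$, such that
\begin{equation}\label{match}
[s_a]_{e,j}=t^{-j}[s_b]_{e,-j},\qquad1\le|j|\le P,
\end{equation}
whenever $e$ joins $a$ and $b$. The equation for $(a,b,j)$ is the same as that for $(b,a,-j)$, so it suffices to impose those with $j<0$. There is one of these for each polar coefficient. If $\xi$ is the vector of polar coefficients and $c$ that of polynomial coefficients, they read $\xi=t(A\xi+Bc)$, where $A$ and $B$ are matrices over $\mathbb Q[t]$. The matrix $\mathrm{Id}-tA$ is invertible over $\mathbb Q[[t]]$. Hence for $b\in V_k$ and $0\le j<P$ there is a solution $\sigma^{b,j}$ whose polynomial part is $z^j$ at $b$ and zero at the other vertices, and all of whose coefficients have order at least $0$.

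\smallskip
{\em Step 2: the product.} For $y\in V$ and ${\bf j}=(j_1,\ldots,j_J)$ with $0\le j_k<h_k(y)$, define a family $\sigma^{y,{\bf j}}$, indexed by $x\in V$, by
\[
\sigma^{y,{\bf j}}_x=\prod_k\sigma^{y_k,j_k}_{x_k}(z_k)\in\mathbb F\otimes R_{x_1}\otimes\cdots\otimes R_{x_J}.
\]
Let $H$ be the $\mathbb F$-span of these families. Every $s\in H$ satisfies (\ref{match}) in each variable separately.

By a {\em coordinate at $x$} we mean the functional on $H$ that gives one coefficient of $s_x$ in the product basis. If $s=\sum\beta_{y,{\bf j}}\sigma^{y,{\bf j}}$, then $\beta_{y,{\bf j}}$ is the coefficient of $\prod_kz_k^{j_k}$ in $s_y$, and so it is a coordinate at $y$. Thus the $\sigma^{y,{\bf j}}$ form a basis, $\dim H=D$, and the coordinates span the dual of $H$.

Among all bases $\ell_1,\ldots,\ell_D$ of the dual that consist of coordinates, with $\ell_i$ a coordinate at $x^i$, choose one that maximizes
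\begin{equation}\label{fekete}
\sum_{i=1}^Dv(x^i)-\ord\det\big(\ell_i(\sigma^{y,{\bf j}})\big).
\end{equation}
Let $\mathcal E(v)$ be the maximum and $n_v(x)$ the number of $i$ with $x^i=x$. Then (\ref{mass}) is clear. So is (\ref{convex}), since the same basis competes for $v'$.

Let $s^1,\ldots,s^D$ be the dual basis of $H$. Replacing $\ell_i$ by another coordinate $\ell$ multiplies the determinant by $\ell(s^i)$. By maximality,
\begin{equation}\label{order}
\ord\ell(s^i)\ge v(y)-v(x^i)\qquad\mbox{for every coordinate $\ell$ at $y$.}
\end{equation}

{\em Step 3: the count at one point.} Fix $x$ and consider the indices $i$ with $x^i=x$. By (\ref{order}) we may set $t=0$ in $s^i_x$, and this gives $\rho^i\in R_{x_1}\otimes\cdots\otimes R_{x_J}$. These $n_v(x)$ elements are linearly independent, because $\ell_{i'}(s^i)=\one{i=i'}$. They satisfy two kinds of constraints in each variable $z_k$.

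First, no basis element with a factor $z_k^j$, $j\ge h_k(x)$, occurs in $\rho^i$. Indeed, such an element can occur in $\sigma_x^{y,{\bf j}}$ only if $y_k=x_k$ and $j=j_k<h_k(y)$. By (\ref{mono}) this forces $v(y)>v(x)$. Then, by (\ref{order}), the coefficient $\beta_{y,{\bf j}}$ of $s^i$ has positive order, so the term vanishes at $t=0$.

Second, let $e$ be an edge of $G_k$ at $x_k$ and put $\delta_e=v(x^e)-v(x)$. By (\ref{match}) and (\ref{order}), all coefficients of $[s^i_x]_{e,j}$ have order at least $\delta_e-j$ when $1\le|j|\le P$. Therefore $[\rho^i]_{e,j}=0$ for all $j<\delta_e$ with $j\ne0$. (For $j<-P$ this is automatic.)

Let $W_k\subset R_{x_k}$ be the subspace defined by these two kinds of constraints. We have shown that $\rho^i\in W_1\otimes\cdots\otimes W_J$, so $n_v(x)\le\prod_k\dim W_k$. Now impose on $\rho\in W_k$ the further conditions $[\rho]_{e,0}=0$ for those $e$ with $\delta_e>0$. There are at most $M$ of them. Under these conditions $\rho(z)\prod_e(z-\zeta_e)^{-\delta_e}$ has no finite pole, and so it is a polynomial of degree less than $h_k(x)-\sum_e\delta_e$. Hence $\dim W_k\le(h_k(x)-\Delta_kv(x))^++M$, which gives (\ref{local}).\qed

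\medskip
Now let $Q_k$, $k=1,\ldots,K$, be the generator of a continuous time Markov chain on a finite set $V_k$, with a strictly positive invariant measure $m_k$. We call $Q_k$ reversible if $m_k(a)Q_k(a,b)$ is symmetric in $a,b$. Let $Q_k$ act on the $k$th coordinate of $V=V_1\times\cdots\times V_K$. We write $\langle g\rangle$ for the integral of $g$ with respect to $m=m_1\otimes\cdots\otimes m_K$. Norms and adjoints $Q_k^*$ also refer to $m$.

\begin{Lemma}\label{product}
{\rm(i)} If all $Q_k$ are reversible, then for every $v\ge0$,
\[
\Big\langle\prod_k(v-Q_kv)^+\Big\rangle\ge\langle v^K\rangle .
\]
{\rm(ii)} If $Q_1,\ldots,Q_{K-1}$ are reversible, then for every real $v$,
\[
\Big\langle\prod_k(1-Q_kv)^+\Big\rangle\ge\langle1\rangle .
\]
\end{Lemma}

\proof
By continuity we may assume that $v$ is rational, and that for the chains assumed reversible so are $m_k(a)$ and $m_k(a)Q_k(a,b)$. Both inequalities are homogeneous in $m_k$, so we may take the latter numbers to be integers. Let $G_k$ have $m_k(a)Q_k(a,b)$ edges between $a\ne b$. Then $\Delta_k=m_kQ_k$. Let $N\to\infty$ through integers for which $Nv$ is integer valued. The graphs, and hence $M$, do not depend on $N$.

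(i) Apply Lemma~\ref{count} with $J=K$, $\mathcal V=\{Nv\}$ and $h_k(x)=Nm_k(x_k)v(x)$. By (\ref{mass}) and (\ref{local}),
\[
N^K\langle v^K\rangle\le\sum_x\prod_k\big(Nm_k(x_k)(v-Q_kv)^+(x)+M\big).
\]
Divide by $N^K$ and let $N\to\infty$.

(ii) For $a\in V_K$ let $v_a=Nv(\cdot,a)$. Apply Lemma~\ref{count} with $J=K-1$, $\mathcal V=\{v_a:a\in V_K\}$ and $h_k(x)=Nm_k(x_k)$. By (\ref{convex}) and the invariance of $m_K$,
\[
N\sum_{a,x}m_K(a)n_{v_a}(x)Q_Kv(x,a)\le\sum_{a\ne b}m_K(a)Q_K(a,b)\big(\mathcal E(v_b)-\mathcal E(v_a)\big)=0 .
\]
Together with (\ref{mass}), this gives
\[
N^{K-1}\langle1\rangle\le\sum_{a,x}m_K(a)n_{v_a}(x)\big(1-Q_Kv(x,a)\big)^+ .
\]
Insert (\ref{local}), divide by $N^{K-1}$ and let $N\to\infty$.\qed

\medskip
The next result is the dual form of Lemma~\ref{product}.

\begin{Theorem}\label{chains}
Assume either that all $Q_k$ are reversible, $p=K$ and $C=1$, or that $Q_1,\ldots,Q_{K-1}$ are reversible, $K<p<\infty$ and $C=(p/(p-K))^{1/K}$. Then for all nonnegative functions $\pi_1,\ldots,\pi_K$ on $V$,
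\[
\big\|(\pi_1\cdots\pi_K)^{1/K}\big\|_r\le\frac{C}{K\bar q}\,\Big\|\sum_k(q_k-Q_k^*)\pi_k\Big\|_r .
\]
\end{Theorem}

\proof
Replacing $\pi_k$ by $q_k\pi_k$ and $Q_k$ by $Q_k/q_k$, we may take $q_k=1$. By continuity we may take $\pi_k>0$. Put $\gamma=(\prod_k\pi_k)^{1/K}$, $f=\gamma^{r-1}$ and $\mu=\sum_k(1-Q_k^*)\pi_k$. By the maximum principle, the linear system
\begin{equation}\label{poisson}
\sum_k\pi_k(v-Q_kv)=K\gamma f
\end{equation}
has a unique solution, and $v\ge0$. At a point where all $v-Q_kv$ are positive, we apply the inequality of the arithmetic and geometric means to (\ref{poisson}). It follows that, everywhere,
\begin{equation}\label{amgm}
\prod_k(v-Q_kv)^+\le f^K .
\end{equation}
We claim that $\|v\|_p\le C\|f\|_p$. In the first case this is Lemma~\ref{product}(i).

In the second case let $\lambda>0$ and $w=(v-\lambda)^+/\lambda$. On $\{v\le\lambda\}$ we have $Q_kw\ge0$, and so $\prod_k(1-Q_kw)^+\le1$. On $\{v>\lambda\}$ we have $\lambda(1-Q_kw)\le v-Q_kv$. Thus Lemma~\ref{product}(ii), applied to $w$, and (\ref{amgm}) give
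\[
\lambda^K\langle\one{v>\lambda}\rangle\le\langle f^K\one{v>\lambda}\rangle .
\]
Multiply by $p\lambda^{p-K-1}$, integrate over $\lambda$ and use H\"older's inequality:
\[
\|v\|_p^p\le\frac p{p-K}\langle f^Kv^{p-K}\rangle\le\frac p{p-K}\|f\|_p^K\|v\|_p^{p-K}.
\]
This proves the claim. Finally, integrating (\ref{poisson}) gives
\[
K\|\gamma\|_r^r=\langle\mu v\rangle\le C\|\mu\|_r\|f\|_p=C\|\mu\|_r\|\gamma\|_r^{r-1},
\]
as required.\qed

\medskip
The stationary version says that state dependent speeds cannot move a product form law far, whatever the sizes and mixing times of the components.

\begin{Corollary}\label{stationary}
Let the $Q_k$ be irreducible, with stationary laws $m_k$, and let all but at most one be reversible. Let $a_k:V\to[0,\infty)$, let $\pi$ be the density with respect to $m$ of a stationary law of $\sum_ka_kQ_k$, and put $\beta_k=\langle a_k\pi\rangle$. Then
\[
\big\|(a_1\cdots a_K)^{1/K}\pi\big\|_{K/(K-1)}\le(\beta_1\cdots\beta_K)^{1/K}.
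\]
In particular, if $0<\delta\le a_k\le1$ for all $k$, then $\|\pi\|_{K/(K-1)}\le1/\delta$.
\end{Corollary}

\proof
The functions $\pi_k=a_k\pi$ satisfy $\sum_kQ_k^*\pi_k=0$. Adding small constants to them and rescaling $\pi_k$ and $Q_k$, we may assume that $\pi_k>0$ and $\langle\pi_k\rangle=1$. Let $\gamma$ be as above, $r=K/(K-1)$ and $c=\langle\gamma^r\rangle$. The generator $\sum_k\pi_kQ_k$ is irreducible with stationary law $m$, and $K\gamma^r-c\sum_k\pi_k$ has mean zero. Hence there is a $v$ with $\sum_k\pi_k(c-Q_kv)=K\gamma^r$. As in (\ref{amgm}), $\prod_k(c-Q_kv)^+\le\gamma^{K(r-1)}=\gamma^r$. Lemma~\ref{product}(ii), applied to $v/c$, gives $c^K\le c$, so $c\le1$.\qed

\begin{Remark}\rm
If each $a_k$ does not depend on $x_k$, then we may take $\pi=1$, and Corollary~\ref{stationary} becomes the Loomis--Whitney inequality. There each term $Q_k^*\pi_k$ vanishes, whereas here only their sum has to.
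\end{Remark}

\section{The weighted occupation measure has a density in $L^r$}\label{sec:levy}

From now on norms refer to Lebesgue measure. The {\em inputs} are $K$ L\'evy processes in $\mathbb R^d$ with exponents
\[
\psi_k(\alpha)=ic_k^T\alpha-\frac{\alpha^T\Sigma_k\alpha}2+\int\big(e^{i\alpha^Tx}-1-i\alpha^Tx\one{|x|\le1}\big)\nu_k(dx).
\]
An input is symmetric if its exponent is real. Let $a_1,\ldots,a_K$ be nonnegative, bounded and predictable with respect to a standard filtration $\{\mathcal F_t\}$. We say that a c\`adl\`ag semimartingale $\tilde X$ with $\tilde X(0)=0$ {\em has rates} $a_1,\ldots,a_K$ if its characteristics (Chapter~II of \cite{js}) are $\sum_k(c_k,\Sigma_k,\nu_k)\int_0^ta_k(s)ds$. By It\^o's formula,
\begin{equation}\label{KB}
e^{i\alpha^T\tilde X(t)}-\sum_k\psi_k(\alpha)\int_0^ta_k(s)e^{i\alpha^T\tilde X(s)}ds
\end{equation}
is then a martingale.

The process $\tilde X(t)=\int_{(0,t]}I(s-)^TdX(s)$ of \cite{kb2013} is of this kind in two situations, and (\ref{KB}) is then the martingale of that paper. If $I$ takes the values $u_1,\ldots,u_K$, the inputs are $u_k^TX$ and $a_k(s)=\one{I(s-)=u_k}$. If the coordinates of $X$ are independent and strictly stable, with indices $\theta_k$, and $I\ge0$ is any bounded adapted c\`adl\`ag process, the inputs are these coordinates and $a_k(s)=I_k(s-)^{\theta_k}$.

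We consider three cases, each with its exponent $p$ and constant $C$.
\begin{itemize}
\item[(A)] All inputs are symmetric, $p=K$ and $C=1$.
\item[(B)] All inputs but at most one are symmetric, $K<p<\infty$ and $C=(p/(p-K))^{1/K}$.
\item[(C)] $K=p=2$, $\mathrm{Im}\,\psi_1\cdot\mathrm{Im}\,\psi_2\ge-\kappa$ for some $0\le\kappa<q_1q_2$, and $C=(1-\kappa/(q_1q_2))^{-1/2}$.
\end{itemize}

\begin{Remark}\label{onesided}\rm
Case (C) is meant for storage models. Let $d=1$ and let an input $X$ have no negative jumps. If $EX(1)\le0$, then
\[
\mathrm{Im}\,\psi(\alpha)=\alpha EX(1)+\int(\sin\alpha x-\alpha x)\nu(dx)\le0,\qquad\alpha\ge0 .
\]
Since $\mathrm{Im}\,\psi$ is odd, two such inputs satisfy (C) with $\kappa=0$ and $C=1$. If instead $\int_{(0,1]}x\nu(dx)=\infty$, then $\mathrm{Im}\,\psi(\alpha)/\alpha\to-\infty$ as $\alpha\to\infty$, by Fatou's lemma. So two inputs, each of one of these two kinds, satisfy (C) when $q_1q_2$ is large enough.
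\end{Remark}

Let $\mathcal A_k$ be the generator of the $k$th input. Its adjoint $\mathcal A_k^*$ is the generator of the negative of that input. With $\hat g(\alpha)=\int e^{i\alpha^Tx}g(x)dx$, the transform of $\mathcal A_k^*g$ is $\psi_k\hat g$.

\begin{Lemma}\label{analytic}
In each of the cases {\rm(A)}, {\rm(B)} and {\rm(C)}, all smooth nonnegative $g_1,\ldots,g_K$ in the Sobolev space $W^{2,r}(\mathbb R^d)$ satisfy
\begin{equation}\label{func}
\big\|(g_1\cdots g_K)^{1/K}\big\|_r\le\frac C{K\bar q}\,\Big\|\sum_k(q_k-\mathcal A_k^*)g_k\Big\|_r .
\end{equation}
\end{Lemma}

\proof
By Taylor's formula, $\mathcal A_k^*$ is bounded from $W^{2,r}$ to $L^r$. Using cutoff functions and Fatou's lemma, we may therefore assume that the $g_k$ have compact support.

Consider (A) and (B). Suppose first that all inputs are compound Poisson, with jumps in a finite subset of a lattice $\epsilon\mathbb Z^d$. On each coset of the lattice all the functions in (\ref{func}) have finite support. They can thus be regarded as functions on $\Gamma=(\mathbb Z/N\mathbb Z)^d$ for large $N$. Apply Theorem~\ref{chains} with $V_k=\Gamma$, counting measure, $Q_k=\mathcal A_k$ and
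\[
\pi_k(x_1,\ldots,x_K)=g_k(x_1+\cdots+x_K).
\]
Here symmetric inputs give reversible chains, and $Q_k^*\pi_k$ is $\mathcal A_k^*g_k$ evaluated at $x_1+\cdots+x_K$. Every value of the sum is taken equally often, so we obtain (\ref{func}) with sums over the coset in place of integrals. Raising to the power $r$ and integrating over the cosets gives (\ref{func}).

For general inputs, it suffices to approximate $\mathcal A_k^*g_k$ in $L^r$ using compound Poisson generators with finitely many jump sizes, all in $\mathbb Q^d$, preserving symmetry where it holds. Deleting the compensated jumps smaller than $\eta$ makes an error $O(\int_{|y|<\eta}|y|^2\nu_k(dy))$. The compensator of the other jumps is added to the drift, and for a symmetric input the total drift is zero. A drift term $b^T\nabla g$ is the limit of $n(g(\cdot+b/n)-g)$. The Gaussian part is a sum of terms $(b^T\nabla)^2g$, each the limit of $n^2(g(\cdot+b/n)+g(\cdot-b/n)-2g)$. We are left with a finite jump measure. It can be approximated weakly by measures with finite support in $\mathbb Q^d$, and $y\mapsto g(\cdot+y)$ is bounded and continuous into $L^r$. This settles (A) and (B).

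For (C) we use the following identity for complex numbers:
\[
|Ax+By|^2-|\bar Ax-\bar By|^2=4\,\mathrm{Re}(A\bar B)\,\mathrm{Re}(x\bar y).
\]
Take $A=q_1-\psi_1$, $B=q_2-\psi_2$, $x=\hat g_1$ and $y=\hat g_2$. Since $\mathrm{Re}\,\psi_k\le0$, we have $\mathrm{Re}(A\bar B)\ge q_1q_2-\kappa>0$. Hence $\mathrm{Re}(x\bar y)\le|Ax+By|^2/(4(q_1q_2-\kappa))$, and Plancherel's theorem gives (\ref{func}).\qed

\begin{Theorem}\label{main}
Assume {\rm(A)}, {\rm(B)} or {\rm(C)}. Let $Z=Z(0)+\tilde X$, where $\tilde X$ has rates $a_1,\ldots,a_K$ and $Z(0)$ is $\mathcal F_0$-measurable with density $\mu\in L^r$. Put $\Lambda(t)=\sum_kq_k\int_0^ta_k(s)ds$. Then for every Borel $f\ge0$,
\begin{equation}\label{occ}
E\int_0^\infty e^{-\Lambda(t)}\big(a_1(t)\cdots a_K(t)\big)^{1/K}f(Z(t))\,dt\le\frac C{K\bar q}\,\|\mu\|_r\|f\|_p .
\end{equation}
\end{Theorem}

\proof
It suffices to bound the integral over $[0,T]$ for each $T$. After time $T$ we may continue $\tilde X$ by an independent L\'evy process with exponent $\sum_k\psi_k$. So we may assume that $\Lambda(\infty)=\infty$. Define finite measures by
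\[
\pi_k(B)=E\int_0^\infty e^{-\Lambda(t)}a_k(t)\one{Z(t)\in B}dt ,
\]
and define $\gamma$ in the same way, with $(a_1\cdots a_K)^{1/K}$ in place of $a_k$. By (\ref{KB}) and integration by parts,
\[
e^{-\Lambda(t)+i\alpha^TZ(t)}+\sum_k(q_k-\psi_k(\alpha))\int_0^ta_k(s)e^{-\Lambda(s)+i\alpha^TZ(s)}ds
\]
is a bounded martingale. Comparing its means at $0$ and at $\infty$ gives
\begin{equation}\label{relation}
\sum_k(q_k-\psi_k)\hat\pi_k=\hat\mu .
\end{equation}
Let $\phi$ be a smooth probability density with compact support, and put $g_k=\pi_k*\phi$. All derivatives of $g_k$ are bounded and integrable, and (\ref{relation}) says that $\sum_k(q_k-\mathcal A_k^*)g_k=\mu*\phi$. H\"older's inequality, for the measure $e^{-\Lambda}dt\,dP$, gives $\gamma*\phi\le(g_1\cdots g_K)^{1/K}$. By Lemma~\ref{analytic},
\[
\|\gamma*\phi\|_r\le\frac C{K\bar q}\|\mu*\phi\|_r\le\frac C{K\bar q}\|\mu\|_r .
\]
Let $\phi$ shrink to the origin. Since $1<r<\infty$, it follows that $\gamma$ has a density obeying the same bound, and this is (\ref{occ}).\qed

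\begin{Remark}\rm (the constant)
In case (A) the constant cannot be lowered for any choice of inputs. Take $a_k=1/q_k$, let $Z(0)$ be independent of $\tilde X$ and uniform on a ball, and let $f$ be the indicator of that ball. Then $\|\mu\|_r\|f\|_p=1$, and the left side of (\ref{occ}) tends to $1/(K\bar q)$ as the radius grows.
\end{Remark}

\begin{Remark}\rm (the exponent)
For $p<K$ no constant makes (\ref{occ}) true for all symmetric inputs, even when $d=1$. Take $q_k=1$ and $n\ge2$. Let $S_1,\ldots,S_K$ be independent simple symmetric random walks with jump rate $n^2$, started uniformly in $\{-n,\ldots,n\}$. When all of them are at $0$, run all at rate one. Otherwise run only the first one that is not at $0$. With $U$ independent and uniform on $[0,1)$, put
\[
Z=U+\sum_k(2n+1)^{k-1}S_k,\qquad f=1_{[0,1)} .
\]
Then $Z(0)$ is uniform on an interval of length $(2n+1)^K$, so $\|\mu\|_r\|f\|_p=(2n+1)^{-K/p}$.

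The mean discount incurred by one walk in going from $j$ to $0$ is $\zeta^{|j|}$, where $\zeta\in(0,1)$ solves $n^2(1-\zeta)^2=2\zeta$. In particular $1-\zeta\le\sqrt2/n$. The state in which all walks are at $0$ is reached with mean discount at least $\zeta^{nK}$, which is bounded below in $n$. Starting there, the mean discounted time $G$ spent in that state satisfies $(K+Kn^2)G=1+Kn^2\zeta G$, so $G\ge1/(K(1+\sqrt2n))$. The left side of (\ref{occ}) is thus at least a constant times $1/n$, which forces $p\ge K$.
\end{Remark}

\begin{Remark}\rm (symmetry)
Two arbitrary inputs cannot be allowed. With the inputs $t$ and $-t$, one can steer $Z$ to the origin and then hold it there with $a_1=a_2=1$. The measure $\gamma$ then has an atom.
\end{Remark}

\section{An application to time averages of the reflected process}\label{sec:storage}

In this section we make the following assumptions.
\begin{itemize}
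\item[(H1)] One of (A), (B), (C) holds for some $q_1,\ldots,q_K$.
\item[(H2)] $\delta\le a_k\le1/\delta$ for all $k$ and some $\delta>0$.
\item[(H3)] The absolutely continuous part of $\nu=\sum_k\nu_k$ has infinite mass.
\end{itemize}
No rate of divergence is required in (H3). Its role is to remove the condition on the initial law, as the next lemma shows. The lemma is an occupation time form of the property asked about in Question~1.1 of \cite{gs2012}.

\begin{Lemma}\label{anystart}
Assume {\rm(H1)--(H3)}. For every $\epsilon>0$ there is a $C_\epsilon$, depending only on $\epsilon$, $\delta$, $p$ and the inputs, such that
\[
E\int_0^1f(\xi+\tilde X(t))\,dt\le\epsilon+C_\epsilon\|f\|_p
\]
for every $\mathcal F_0$-measurable $\xi$ and every Borel $f:\mathbb R^d\to[0,1]$.
\end{Lemma}

\proof
By (H3) there is a Borel set $S$, bounded away from the origin, such that $\nu(S)\ge1/(\delta\epsilon)$ and the restriction of $\nu$ to $S$ has a density bounded by some $b$. Let $\tau$ be the time of the first jump of $\tilde X$ that lies in $S$. By the compensation formula, for Borel $g\ge0$,
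\[
E\big[g(\xi+\tilde X(\tau));\tau<\infty\big]=E\int_0^\tau\sum_ka_k(t)\int_Sg(\xi+\tilde X(t-)+y)\,\nu_k(dy)\,dt .
\]
Taking $g=1$ gives $E\tau\le1/(\delta\nu(S))\le\epsilon$. For general $g$ the right side is then at most $(b\epsilon/\delta)\|g\|_1$. So $\xi+\tilde X(\tau)$ has a density $\mu\le b\epsilon/\delta$, and $\|\mu\|_r\le(b\epsilon/\delta)^{1/p}$.

The integral over $[0,\tau]$ has mean at most $\epsilon$. To the integral over $[\tau,\tau+1]$ we apply Theorem~\ref{main}, with the filtration $\{\mathcal F_{\tau+t}\}$. By (H2), the weight in (\ref{occ}) is at least $\delta\exp(-\sum_kq_k/\delta)$ during one unit of time, and the result follows.\qed

\medskip
Now let $d=1$. We allow a secondary input $Y$, which is adapted, c\`adl\`ag and piecewise constant, with $Y(0)=0$. Its jump epochs must have a bounded intensity, while its jump sizes are arbitrary. With $W=\tilde X+Y$ and an $\mathcal F_0$-measurable $Z(0)\ge0$, the storage process and its time averages are
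\begin{gather*}
Z(t)=Z(0)+W(t)+L(t),\qquad L(t)=\sup_{0\le s\le t}\big(-Z(0)-W(s)\big)^+,\\
\Pi_t(B)=\frac1t\int_0^t\one{Z(s)\in B}\,ds .
\end{gather*}
For general rates $\Pi_t$ need not converge, so we consider all of its limit points.

\begin{Theorem}\label{reflected}
Assume {\rm(H1)--(H3)}. Then, a.s., every vague limit point of $\Pi_t$ as $t\to\infty$ is absolutely continuous on $(0,\infty)$.
\end{Theorem}

\proof
Fix $\eta>0$ and $h\in(0,1]$. Let $f:\mathbb R\to[0,1]$ be continuous, with compact support in $(\eta,\infty)$. For $t\ge nh$,
\[
Z(t)=\max\Big\{Z(nh)+W(t)-W(nh),\ \sup_{nh\le s\le t}\big(W(t)-W(s)\big)\Big\}.
\]
Let $B_n$ be the event that $Y$ jumps in $(nh,(n+1)h]$, or that the oscillation of $\tilde X$ on $[nh,(n+1)h]$ exceeds $\eta$. Off $B_n$ the second term of the maximum is at most $\eta$ on this interval, so there
\[
f(Z(t))=f\big(Z(nh)+\tilde X(t)-\tilde X(nh)\big).
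\]
The jumps of $Y$, and those of $\tilde X$ of size larger than one, have bounded intensity. The rest of $\tilde X$ is a drift of bounded rate plus a martingale whose predictable quadratic variation grows at a bounded rate. By Doob's inequality, $P(B_n|\mathcal F_{nh})\le c_\eta h$, with $c_\eta$ not depending on $n$ or $h$.

Apply Lemma~\ref{anystart} with $\epsilon=h^2$ to the process after time $nh$, under $P(\cdot|F)$ for each $F\in\mathcal F_{nh}$ of positive probability. We obtain
\[
E\Big[\int_{nh}^{(n+1)h}f(Z(t))\,dt\,\Big|\,\mathcal F_{nh}\Big]\le(1+c_\eta)h^2+C_{h^2}\|f\|_p .
\]
By the strong law for bounded martingale differences, a.s.,
\begin{equation}\label{limsup}
\limsup_{t\to\infty}\int f\,d\Pi_t\le(1+c_\eta)h+h^{-1}C_{h^2}\|f\|_p .
\end{equation}
Outside one null set, (\ref{limsup}) holds for all rational $\eta,h$ and all such $f$ that are piecewise linear with rational vertices. On the complement of that set, let $\Pi$ be a limit point and let $N\subset(0,\infty)$ be compact with Lebesgue measure zero. Choose a rational $\eta\in(0,\min N)$. Our countable family contains functions $f\ge1_N$ with arbitrarily small $\|f\|_p$. Hence $\Pi(N)\le(1+c_\eta)h$ for every rational $h\in(0,1]$, and $\Pi(N)=0$. Inner regularity completes the proof.\qed

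\medskip
When only one input is active at a time, the natural rates are indicators and violate (H2). If the small jumps of the inputs are comparable, this is repaired by choosing other inputs.

\begin{Corollary}\label{switch}
Let $X$ be a multidimensional L\'evy process with respect to $\{\mathcal F_t\}$, and let $I$ be adapted and c\`adl\`ag with values $u_1,\ldots,u_K$. Let $Z$ be the reflection of $W(t)=\int_{(0,t]}I(s-)^TdX(s)$. Assume that the exponents $\psi_k$ of $u_k^TX$ have one of the following forms.
\begin{itemize}
\item[\rm(i)] $\psi_k=\chi_k+b_k\psi_0$, where $\chi_k$ is a symmetric exponent, $b_k>0$, and $\psi_0$ is any L\'evy exponent.
\item[\rm(ii)] $K=2$, and $\psi_k=\chi_k$ belongs to a process of infinite variation with no negative jumps.
\end{itemize}
Assume also that the $\chi_k$ have no Gaussian part, and that on some interval $[-\rho,\rho]$ their L\'evy measures are bounded by constant multiples of each other and have absolutely continuous parts of infinite mass. Then the conclusion of Theorem~\ref{reflected} holds.
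\end{Corollary}

\proof
Move the jumps of $W$ of size larger than $\rho$ into $Y$, and keep the same notation for the remaining exponents. The L\'evy measures $\nu_k$ of the $\chi_k$ now satisfy $\nu_k\ge\epsilon\nu_j$ for all $j,k$ and some $\epsilon\in(0,1]$. Put $\theta=\epsilon/(2K)$ and $\chi_k'=\chi_k-\theta\sum_j\chi_j$. This is a L\'evy exponent whose L\'evy measure lies between $\nu_k/2$ and $\nu_k$, and
\[
\chi_k=\chi_k'+\frac\theta{1-K\theta}\sum_j\chi_j' .
\]
Take the $\chi_k'$ as inputs, with rates $\one{I(s-)=u_k}+\theta/(1-K\theta)$. In case (i) add the input $\psi_0$, with rate $\sum_kb_k\one{I(s-)=u_k}$. Then (H2) and (H3) hold. In case (i) the $K+1$ inputs satisfy (B). In case (ii) the two inputs satisfy (C), by Remark~\ref{onesided}.\qed

\medskip
With $\psi_0(\alpha)=-i\alpha$, case (i) describes a store whose release rate and symmetric noise are switched together by an arbitrary adapted rule. Case (ii) describes switching between two spectrally positive inputs. The origin has to be excluded in Theorem~\ref{reflected}, since a stable store whose net input has finite variation and negative drift is empty for a positive fraction of the time.

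For three or more inputs with no negative jumps and nonpositive means, neither of our arguments applies. The relations (\ref{match}) treat the two directions of an edge alike, and the proof in case (C) is quadratic. Whether (\ref{intro}) holds for such inputs remains open.

\end{document}
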